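\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[textwidth=7in,textheight=9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Phase Transition for UCB on Rewards Generated by a Linear Gaussian Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rewards of a multi-armed bandit are read from the state of a stable linear Gaussian dynamical system, every action has mean zero. The Upper Confidence Bound (UCB) algorithm, which searches for the highest mean, is nevertheless used as a baseline in this environment. We ask how much reward it collects in $n$ rounds. For two opposite actions and arbitrary stable dynamics, we show that the answer is governed by the integrated autocorrelation time $\tau$ of the rewards. If $\tau<2$, the reward is asymptotically an explicit multiple of $\sqrt{n\log n}$, with the sign of $\tau-1$. If $\tau=2$, it gains a factor $\log n$. If $\tau>2$, it has order $n^{1-1/\tau}(\log n)^{1/\tau}$, whatever the exploration constant. Growth at a power above $1/2$ also occurs for three or more independent autoregressive actions with enough persistence. In the other direction, for every stable system with nondegenerate noise and any number of actions, the reward is at most $n^{1-\epsilon}$ for some $\epsilon>0$. Thus UCB can beat every fixed action by an amount arbitrarily close to linear, but never by a linear amount.
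\end{abstract}

\section{Introduction}

In the Stochastic Multi-Armed Bandit (SMAB) problem, a learner repeatedly picks one of $k$ actions and sees only the reward of that action. The Upper Confidence Bound (UCB) algorithm \cite{agrawal,lattimore} ranks the actions by a sample mean plus an exploration bonus. It is designed for independent rewards. If these also have a common mean, then all learners have the same expected cumulative reward.

Gornet and Sinopoli \cite{gornet} study a restless SMAB whose rewards are outputs of a Linear Gaussian Dynamical System (LGDS). They test a learned Kalman-type predictor on a family of damped rotations, against baselines that include UCB and uniformly random play. The outcome changes with the rotation angle, and they remark that UCB adapts poorly when the eigenvalues have negative real part. Yet at every angle all actions have mean zero, so there is no best mean for UCB to find. \textit{Does UCB earn anything in this environment, and if so, how much?}

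We show that it can earn a great deal. UCB leaves an action just after a run of poor rewards. Under positive correlation it thereby skips further poor rewards, which raises the sample mean of that action. Higher sample means make UCB switch more often, and so the effect reinforces itself. The mechanism is limited by the amount by which an index falls past its competitor before UCB can react.

\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item For every stable LGDS with nondegenerate noise, we prove that the cumulative reward of UCB lies between $-n^{1/2+\epsilon}$ and $n^{1-\epsilon}$. (See Section \ref{sec:reward})
\item For two opposite actions we find the exact growth rate, for all such systems and in every dimension. It has a phase transition where the integrated autocorrelation time equals $2$. (See Subsection \ref{sec:opposite})
\item For $k$ independent autoregressive actions we give an explicit lower bound on the growth exponent. It tends to $1-1/k$ as the autoregressive coefficient tends to $1$. (See Subsection \ref{sec:independent})
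\item We translate these results into regret. We also show that UCB can almost ignore an action whose mean is the highest by polynomially more than $n^{-1/2}$. (See Section \ref{sec:regret})
\end{itemize}

\noindent\textbf{Related Work}

\noindent For independent rewards with equal means, UCB shares its rounds evenly and its sample means are asymptotically normal \cite{kalvit,khamaru,chenlu}. Their bias is negative \cite{nie}, and in units of one standard error it vanishes like $1/\sqrt{\log n}$ \cite{wang}. We show that under serial correlation the standardized error can instead be positive and polynomially large.

For restless rewards, it is known that a switching policy can beat the best fixed action \cite{ortner}. The closest earlier work is by Gr\"unew\"alder and Khaleghi \cite{grunewalder}. They construct a sampling rule that distorts the law of the sampled rewards, and they play UCB in long batches to control such distortion; see also \cite{zadorozhnyi}. They do not determine the distortion produced by UCB itself. Fan and Glynn \cite{fan} study how serial dependence changes the tail of the regret of optimized UCB algorithms at a fixed gap. Algorithms and regret lower bounds for autoregressive and LGDS rewards appear in \cite{chen,gornetmo}. To our knowledge, the growth of the reward of unmodified UCB on correlated actions with equal means has not been determined before.

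The three regimes below resemble those of Friedman's urn \cite{freedman}. Our proofs use Gordin's martingale decomposition \cite{gordin}, the Poisson equation method of stochastic approximation \cite{benveniste}, and a random walk potential kernel in the sense of \cite{spitzer}. Following the running minimum of an index, as in Appendix \ref{app:independent}, is an idea from Weber's proof of the Gittins index theorem \cite{weber}.

\section{Problem Formulation}

The environment is the LGDS of \cite{gornet}, with $k\geq2$ action vectors $c_1,\dots,c_k\in\mathbb{R}^d$:
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}&=\Gamma z_t+\xi_t\\
X_t&=\langle c_{A_t},z_t\rangle+\eta_t
\end{cases},\qquad \xi_t\sim\mathcal{N}(0,Q),\quad \eta_t\sim\mathcal{N}(0,\sigma^2).
\end{equation}
Here $A_t$ is the action at round $t$ and $X_t$ is its reward. The initial state and all noise terms are independent. Two assumptions hold throughout.

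\begin{assumption}\label{as:stable}
The spectral radius of $\Gamma$ is less than $1$, and $z_0\sim\mathcal{N}(0,Z)$ where $Z=\Gamma Z\Gamma^\top+Q$.
\end{assumption}

\begin{assumption}\label{as:noise}
Either $\sigma>0$, or $Q\succ0$ and every $c_a$ is nonzero.
\end{assumption}

The long-run variance and the integrated autocorrelation time of action $a$ are
\begin{equation}\label{eq:tau}
\omega_a^2\triangleq c_a^\top(I-\Gamma)^{-1}Q(I-\Gamma)^{-\top}c_a+\sigma^2,\qquad
\tau_a\triangleq\frac{\omega_a^2}{c_a^\top Zc_a+\sigma^2}.
\end{equation}
Equivalently, $\tau_a$ is the sum over all integer lags of the autocorrelations of that action's reward process.

We use UCB with a known horizon $n$, as in \cite{lattimore,khamaru}. Fix an exploration constant $\alpha>0$ and let $N_a(t)$ count the choices of action $a$ in rounds $1,\dots,t$. The learner tries each action once. For $t\geq k$ it then chooses
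\begin{equation}\label{eq:ucb}
A_{t+1}=\underset{a}{\arg\max}~U_a(t),\qquad
U_a(t)\triangleq\frac{1}{N_a(t)}\sum_{v\leq t:\,A_v=a}X_v+\frac{b}{\sqrt{N_a(t)}},\qquad b\triangleq\sqrt{\alpha\log n}.
\end{equation}
Ties have probability zero. We study the cumulative reward $S_n\triangleq\sum_{t=1}^nX_t$ as $n\to\infty$, with the LGDS and $\alpha$ fixed. The letter $C$ denotes positive constants that depend only on the LGDS and may change from line to line.

\section{The Reward of UCB on the LGDS}\label{sec:reward}

We first rewrite UCB as a walk that triggers a switch whenever it becomes negative. For $t>k$, put $N=N_{A_t}(t)$ and define
\begin{align*}
m_t&\triangleq\max_{a\neq A_t}U_a(t-1),& \mu_t&\triangleq m_t-b\big(\sqrt N-\sqrt{N-1}\big),\\
x_{t-1}&\triangleq(N-1)\big(U_{A_t}(t-1)-m_t\big),& y_t&\triangleq N\big(U_{A_t}(t)-m_t\big).
\end{align*}
Thus $m_t$ is the second largest index before round $t$. The quantities $x_{t-1}\geq0$ and $y_t$ measure the lead of the chosen action before and after that round. We call $t$ a \textit{switch} if $A_{t+1}\neq A_t$. Write $y^\pm=\max(\pm y,0)$, $S_{u,t}=S_t-S_u$ and $\Lambda_{u,t}=\sum_{v=u+1}^t\mu_v$.

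\begin{lemma}\label{lem:path}
For $k\leq u<t$, the following hold almost surely.
\begin{enumerate}[(a)]
\item The sequence $m_t$ is nonincreasing.
\item $y_t=x_{t-1}+X_t-\mu_t$. Round $t$ is a switch exactly when $y_t<0$, and otherwise $x_t=y_t$.
\item $\sum_{v=u+1}^ty_v^-\leq y_t^++\Lambda_{u,t}-S_{u,t}$.
\item $(t-k)m_t\leq S_t+b\sqrt{kt}+k\max_{v\leq t}|X_v|$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:path}. Our first theorem applies to every system, and is proved in Appendix \ref{app:general}.

\begin{theorem}\label{thm:general}
There is $\epsilon_0>0$, depending only on the LGDS, such that for every $\epsilon\in(0,\epsilon_0)$ and all large $n$, with probability at least $1-n^{-2}$,
\[
-n^{1/2+\epsilon}\leq S_n\leq n^{1-\epsilon}.
\]
\end{theorem}

Apart from a martingale term, reward is gained only at switches. The proof shows that these gains are at most a constant times the overshoots $y_t^-$. By Lemma \ref{lem:path}(c), the learner then earns at most a fixed fraction, less than one, of the reward needed to hold $m_t$ steady.

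\subsection{Opposite Actions}\label{sec:opposite}

Suppose $k=2$ and $c_2=-c_1$, so that the learner bets on the sign of one output of the system. In this case the fraction can be computed. Our main result is proved in Appendix \ref{app:opposite}.

\begin{theorem}\label{thm:opposite}
Let $k=2$, $c_2=-c_1$ and $\tau=\tau_1$. Then $N_1(n)/n\to1/2$ in probability, and the following hold.
\begin{enumerate}[(a)]
\item If $\tau<2$, then $\displaystyle\frac{S_n}{\sqrt{2\alpha n\log n}}\to\frac{\tau-1}{2-\tau}$ in probability.
\item If $\tau=2$, then $\displaystyle\frac{S_n}{\sqrt{2\alpha n}\,(\log n)^{3/2}}\to\frac14$ in probability.
\item If $\tau>2$, then $\displaystyle\frac1C\leq\frac{S_n}{n^{1-1/\tau}(\alpha\log n)^{1/\tau}}\leq C$ with probability tending to one.
\end{enumerate}
\end{theorem}

Informally, the drift $\mu_t$ is close to $S_t/t+b/\sqrt{2t}$, and the learner earns the fraction $\beta\triangleq1-1/\tau$ of it. So $S_t$ follows the equation $S'=\beta\,(S/t+b/\sqrt{2t})$. Its homogeneous solution $t^\beta$ overtakes the forced solution when $\beta>1/2$. The transition needs little correlation: for $d=1$, $\Gamma=\rho$ and $\sigma=0$, we have $\beta=2\rho/(1+\rho)$ and the critical value is $\rho=1/3$.

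\begin{remark}
The rewards collected from the two actions differ by $\cO(\sqrt n)$ in probability. So if $\tau\neq1$, both sample means multiplied by $\sqrt n$ diverge in probability, with the sign of $\tau-1$. For independent rewards, convergence of $N_a(n)/n$ to a positive constant implies asymptotic normality of the sample means \cite{khamaru}. Here that implication fails, and replacing the variance by the long-run variance does not restore it.
\end{remark}

\subsection{Independent Actions}\label{sec:independent}

Fast growth does not require any dependence between the actions. The next theorem is proved in Appendix \ref{app:independent}.

\begin{theorem}\label{thm:independent}
Let $d=k$, $\Gamma=\rho I$ with $0<\rho<1$, $Q=I$ and $\sigma=0$, and let $c_1,\dots,c_k$ be the standard basis. Define
\begin{equation}\label{eq:taustar}
\tau_*\triangleq\frac1k\sum_{j=0}^{k-1}\left(1+\rho+\dots+\rho^{2j}\right).
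\end{equation}
If $\tau_*>2$, then for every $\epsilon>0$ we have $S_n\geq n^{1-1/\tau_*-\epsilon}$ with probability tending to one.
\end{theorem}

Since $\tau_*\to k$ as $\rho\to1$, the theorem applies to every $k\geq3$ once $\rho$ is large enough.

\section{Regret Performance}\label{sec:regret}

Regret in \cite{gornet} is $R_n=\sum_{t=1}^n\E[X_t^*-X_t]$, where $X_t^*$ is the best reward available at round $t$. Random play and every fixed action have expected reward zero, so $R_n^{\rm Random}-R_n^{\rm UCB}=\E[S_n]$. Since $\E[S_n^2]\leq Cn^2$, the exceptional event in Theorem \ref{thm:general} contributes at most $C$ to this expectation. Therefore
\[
-n^{1/2+\epsilon}-C\leq R_n^{\rm Random}-R_n^{\rm UCB}\leq n^{1-\epsilon}+C.
\]
Per round, UCB and random play have the same limiting regret on every system. However, Theorem \ref{thm:opposite}(c) and the lower bound of Theorem \ref{thm:general} show that the difference is at least $C^{-1}n^{1-1/\tau}(\alpha\log n)^{1/\tau}$ for opposite actions with $\tau>2$.

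The inflated sample means also prevent UCB from finding the action with the highest mean. The proof of the next theorem is in Appendix \ref{app:independent}.

\begin{theorem}\label{thm:pseudo}
In the setting of Theorem \ref{thm:independent}, let $0<\epsilon<1/2-1/\tau_*$. Add one action whose rewards are i.i.d. $\mathcal{N}(\Delta,1)$ and independent of the LGDS, where $\Delta=n^{-1/\tau_*-\epsilon}$. With probability tending to one, UCB chooses this action at most $n^{2/\tau_*+\epsilon}=o(n)$ times.
\end{theorem}

The pseudo-regret, which sums the gaps in stationary mean of the chosen actions, is then $(1-o(1))\,n^{1-1/\tau_*-\epsilon}$. So the usual $\cO(\sqrt{n\log n})$ bound \cite{lattimore} fails for every $\alpha$, although the actions are independent of one another and mix geometrically.

\section{Numerical Results}

This section evaluates our formulas; it does not report simulations. The experiments of \cite{gornet} use
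\[
\Gamma=\begin{pmatrix}0.9R(\theta)&I_2\\0&0.9R(\theta)\end{pmatrix},\qquad Q=I_4,\qquad\sigma=1,\qquad c_1=(10,0,0,0)^\top,
\]
where $R(\theta)$ is a planar rotation. Their second action is orthogonal to $c_1$, and of our results only Theorem \ref{thm:general} covers that pair. We take $c_2=-c_1$ instead. With $q=(1.81-1.8\cos\theta)^{-1}$, formula \eqref{eq:tau} becomes
\[
\tau=\frac{100(q+q^2)+1}{100\,(1/0.19+1.81/0.19^3)+1}.
\]
Table \ref{tab:values} lists some values. For $\theta\in[0,\pi]$, the phase transition is at $\theta\approx0.195$, and the reward of UCB is negative for $\theta$ above approximately $0.243$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\theta$&$0$&$0.10$&$0.15$&$\pi/2$\\
\midrule
$\tau$&$37.5$&$10.5$&$4.19$&$0.003$\\
$S_n$, up to constant and logarithmic factors&$n^{0.973}$&$n^{0.905}$&$n^{0.762}$&$-n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Growth rates given by Theorem \ref{thm:opposite}.}\label{tab:values}
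\end{table}

At $\theta=0$, multiplying a large horizon by ten lowers the reward per round by only about $6\%$. An experiment could easily mistake this for a linear gain. For independent actions with $k=3$, we have $\tau_*>2$ whenever $\rho\geq0.71$. At $\rho=0.9$, Theorem \ref{thm:independent} gives exponents of at least $0.61$ for $k=3$ and $0.82$ for $k=10$.

\section{Conclusion}

UCB extracts reward from the serial correlation of a stable LGDS without modeling it. The amount is always sublinear, but its exponent can be any number between $1/2$ and $1$. For opposite actions the exponent is $\max(1/2,1-1/\tau)$.

Several questions remain. We have not found the exact exponent for general action vectors, and we do not claim that \eqref{eq:taustar} is sharp. In particular, our bound does not decide whether two independent actions can give an exponent above $1/2$. Our proofs also use that an index is frozen while its action is not chosen, so they do not cover the anytime or sliding-window versions of UCB.

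\appendix

\section{Proof of Lemma \ref{lem:path}}\label{app:path}

\begin{proof}
Each round changes only the largest index, so the second largest cannot increase. This is (a). Part (b) follows from the definitions. By (b), $y_v^-=y_v^+-x_{v-1}-X_v+\mu_v$. Summing this identity and using $x_v\geq y_v^+$ and $x_u\geq0$ gives (c).

For (d), let $v\leq t$ be the last round at which action $a$ was chosen. If $v>k$, then $U_a(v-1)\geq m_v\geq m_t$, and so
\begin{equation}\label{eq:last}
N_a(t)U_a(t)\geq(N_a(t)-1)m_t+X_v.
\end{equation}
This also holds if $v\leq k$. Now sum over $a$ and use $\sum_aN_a(t)U_a(t)\leq S_t+b\sqrt{kt}$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Subsection \ref{app:conv} sets up notation used in all remaining proofs. Subsection \ref{app:switch} compares the reward with the overshoots, and Subsection \ref{app:bounds} deduces the theorem. Throughout, $n$ is sufficiently large.

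\subsection{Fluctuation Bounds}\label{app:conv}

Append $\eta_t$ to the state, a zero row and column to $\Gamma$, and an entry $1$ to each $c_a$. This leaves the rewards and \eqref{eq:tau} unchanged. We may therefore assume $X_t=\langle c_{A_t},z_t\rangle$, where $c_a^\top Qc_a>0$ and $\omega_a>0$ by Assumption \ref{as:noise}. Fix a norm and $r\in(0,1)$ with $\|\Gamma z\|\leq r\|z\|$. Let $\E_t$ denote expectation given $z_0,\dots,z_t$. Note that $A_t$, $N_a(t)$, $m_t$ and $\mu_t$ are determined at round $t-1$.

Define $h_a(z)\triangleq c_a^\top(I-\Gamma)^{-1}\Gamma z$. Direct substitution gives
\begin{equation}\label{eq:gordin}
\langle c_a,z_t\rangle=h_a(z_{t-1})-h_a(z_t)+\zeta_t^a,\qquad\zeta_t^a\triangleq c_a^\top(I-\Gamma)^{-1}\xi_{t-1}\sim\mathcal{N}(0,\omega_a^2).
\end{equation}

\begin{lemma}\label{lem:mart}
Let $M_t$ be a martingale with $M_0=0$ whose increments have every moment bounded uniformly in $t$ and $n$. For $\ell\geq1$ and $p\geq2$, we have $|M_t|\leq\ell\sqrt t$ for all $t\leq n$, except with probability $C_p\ell^{-p}\log n$.
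\end{lemma}

\begin{proof}
The inequalities of Doob and Burkholder \cite[Chapter 2]{hall}, with Minkowski's inequality, give $\E\max_{t\leq2^j}|M_t|^p\leq C_p2^{jp/2}$. Apply Markov's inequality on each dyadic range.
\end{proof}

In each proof we fix a value of $\ell$. The \textit{good event} is the event that Lemma \ref{lem:mart} holds for the finitely many martingales used in that proof, and that $e^{\|z_t\|}\leq\ell\sqrt{t+1}$ for all $t$. By Markov's inequality, the last condition fails with probability at most $C_p\ell^{-p}$ for $p>2$.

On the good event, for $k\leq u<t\leq n$,
\begin{gather}
\Big|\sum_{v\leq t}\langle c_a,z_v\rangle\Big|\leq C\ell\sqrt t,\qquad\sum_{v\leq t}|X_v|\leq C_0t+C\ell\sqrt t,\label{eq:crude}\\
|S_{u,t}|\leq C\sum_{u<v<t}\|z_v\|\one\{y_v<0\}+C\ell\sqrt t.\label{eq:telescope}
\end{gather}
The first and third bounds come from summing \eqref{eq:gordin}, since the $h$ terms telescope between switches. The second comes from $(1-r)\sum_{v\leq t}\|z_v\|\leq\|z_0\|+\sum_{v<t}\|\xi_v\|$. The bounds \eqref{eq:crude} hold for all $1\leq t\leq n$.

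\subsection{Reward and Overshoots}\label{app:switch}

Fix $\delta>0$ so small that $\delta(|\langle c_a,z\rangle|+|h_a(z)|)\leq\frac{1-r}{2}\|z\|$ for all $a$ and $z$. Define
\[
\mu_*\triangleq\frac\delta4\min_a\omega_a^2,\qquad V_t\triangleq e^{\|z_t\|-\delta x_t},\qquad V_t'\triangleq e^{\|z_t\|-\delta y_t}\geq V_t.
\]

\begin{lemma}\label{lem:switch}
Fix $\bar\mu>0$, on which the constants below may depend. Whenever $-\mu_*\leq\mu_t\leq\bar\mu$, we have for all $\varepsilon\in(0,1]$
\begin{equation}\label{eq:onestep}
\E_{t-1}V_t'\leq CV_{t-1},\qquad\E_{t-1}\big[(1+\|z_t\|)\one\{-\varepsilon\leq y_t\leq0\}\big]\leq C\varepsilon V_{t-1}.
\end{equation}
On the good event, if $-\mu_*\leq\mu_v\leq\bar\mu$ for all $u<v\leq t$, then
\begin{equation}\label{eq:switch}
|S_{u,t}|+\sum_{v=u}^{t-1}V_v\leq C\sum_{v=u+1}^ty_v^-+C\ell\sqrt t.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:path}(b), $V_t'\leq C\exp(\frac{3-r}{2}\|z_t\|-\delta x_{t-1})$. With $r'=r(3-r)/2<1$, this gives
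\begin{equation}\label{eq:contract}
\E_{t-1}V_t'\leq Ce^{r'\|z_{t-1}\|-\delta x_{t-1}},
\end{equation}
which implies the first bound in \eqref{eq:onestep}.

Given the past, $(z_t,y_t)$ is Gaussian, and $y_t$ has variance $c_{A_t}^\top Qc_{A_t}>0$ and mean $\bar y=x_{t-1}+\langle c_{A_t},\Gamma z_{t-1}\rangle-\mu_t$. Given also $y_t=y$, the mean of $1+\|z_t\|$ is at most $C(1+\|z_{t-1}\|+|y-\bar y|)$. For $y\in[-1,0]$, the product of this with the density of $y_t$ is at most $C(1+\|z_{t-1}\|)e^{-\delta\bar y}\leq CV_{t-1}$. This proves the second bound.

For \eqref{eq:switch}, introduce
\[
G_t\triangleq e^{-\delta x_t-\delta h_{A_{t+1}}(z_t)},\qquad G_t'\triangleq e^{-\delta y_t-\delta h_{A_t}(z_t)}.
\]
Treating large and bounded $\|z_{t-1}\|$ separately in \eqref{eq:contract}, we obtain
\begin{equation}\label{eq:Vdrift}
\E_{t-1}V_t\leq\tfrac14V_{t-1}+C_1G_{t-1}.
\end{equation}
By \eqref{eq:gordin} and $\mu_t\geq-\mu_*$, there is a constant $q>0$ with
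\[
\E_{t-1}G_t'=G_{t-1}\exp\left(\delta^2\omega_{A_t}^2/2+\delta\mu_t\right)\geq(1+q)G_{t-1}.
\]
We have $G_t=G_t'$ unless $t$ is a switch. At a switch, $y_t^-\leq|X_t|+\bar\mu$, so $G_t'\leq Ce^{\|z_t\|/2}$, while $V_t'\geq e^{\|z_t\|}$. Splitting on whether $\|z_t\|>2B$, we get for every $B>0$
\[
G_t'\one\{y_t<0\}\leq Ce^{-B}V_t'+Ce^{B}\big(\one\{-\varepsilon\leq y_t\leq0\}+y_t^-/\varepsilon\big).
\]
Choose $B$ large and then $\varepsilon$ small. By \eqref{eq:onestep},
\[
\E_{t-1}G_t\geq(1+q)G_{t-1}-\frac{q}{4C_1}V_{t-1}-C\,\E_{t-1}y_t^-.
\]
Together with \eqref{eq:Vdrift}, this shows that $\Phi_t\triangleq V_t-(C_1/q)G_t$ satisfies
\[
\tfrac12V_{t-1}\leq\Phi_{t-1}+\E_{t-1}\big[Cy_t^--\Phi_t\big].
\]
On the predictable event $\{-\mu_*\leq\mu_t\leq\bar\mu\}$, both $y_t^-$ and $|\Phi_t|$ are at most $Ce^{\|z_t\|}$. So Lemma \ref{lem:mart} lets us sum the inequality and remove the conditional expectations at a cost of $C\ell\sqrt t$. The $\Phi$ terms telescope, and the two that remain are $\cO(\ell\sqrt t)$. This bounds $\sum V_v$.

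Finally, $\|z_v\|\one\{y_v<0\}\leq V_v'$ has conditional mean at most $CV_{v-1}$. Lemma \ref{lem:mart} and \eqref{eq:telescope} now give the bound on $|S_{u,t}|$.
\end{proof}

\subsection{Bounds on the Reward}\label{app:bounds}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $\epsilon<1/5$ and $\ell=n^{\epsilon/2}$, and add the condition $\max_{t\leq n}\|z_t\|\leq\log n$ to the good event. It fails with probability $o(n^{-2})$. Let $T\leq n$ be the last round with $m_T\geq0$, or $T=k$ if there is none.

\textit{Upper bound.} Put $u=\lceil n^{2/3}\rceil$. By Lemma \ref{lem:path}(d) and \eqref{eq:crude}, $\mu_t\leq m_t\leq\bar\mu\triangleq C_0+1$ for $t\geq u$. A round $t\leq T$ with $\mu_t<-\mu_*$ has $N_{A_t}(t)\leq(b/\mu_*)^2$, so there are at most $Cb^2$ such rounds. Applying Lemma \ref{lem:switch} to the stretches between them gives
\[
S_{u,t}\leq C_2\sum_{v=u+1}^ty_v^-+u\qquad(u<t\leq T).
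\]
Let $H_t=\sum_{v=u+1}^tm_v\geq\Lambda_{u,t}$ and $\gamma=C_2/(1+C_2)<1$. If $t$ is a switch, Lemma \ref{lem:path}(c) yields $S_{u,t}\leq\gamma H_t+u$. Between switches, $S_t$ changes by at most $C\ell\sqrt n$, and $H_t$ is nondecreasing up to $T$. Hence $S_t\leq\gamma H_t+Cu$ for all $u\leq t\leq T$.

Lemma \ref{lem:path}(d) now gives $t(H_t-H_{t-1})\leq\gamma(H_t+Cu)$, so
\[
H_t\leq Cu\prod_{v=u+1}^t(1-\gamma/v)^{-1}\leq Cu(t/u)^\gamma.
\]
Therefore $S_T\leq Cn^{(2+\gamma)/3}$. By \eqref{eq:crude} this also holds if $T<u$. After $T$ the drift is negative, so Lemma \ref{lem:path}(c) gives $S_{T,t}\leq0$ at every later switch. Thus $S_n\leq S_T+C\ell\sqrt n$, and the upper bound holds for $\epsilon<(1-\gamma)/3$.

\textit{Lower bound.} By Lemma \ref{lem:path}(d), $S_T\geq-C\ell\sqrt n$. In view of \eqref{eq:telescope}, it suffices to show that at most $n^{1/2+o(1)}$ switches follow $T$.

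Let $\mathcal{K}=\{z:\|\Gamma z\|\leq B\}$ for a large constant $B$. Outside $\mathcal{K}$ we have $\E_te^{\|z_{t+1}\|}\leq\frac12e^{\|z_t\|}$. So, except with probability $o(n^{-2})$, every $\lceil\log^2n\rceil$ consecutive rounds up to $n$ contain a visit to $\mathcal{K}$.

From any $z_t\in\mathcal{K}$ and for any $a$, the event $\{z_{t+1}\in\mathcal{K},\ \langle c_a,z_{t+1}\rangle\geq1\}$ has probability at least a constant $p_0>0$. If $\sigma>0$, take the process noise small and the measurement noise large. Otherwise $Q\succ0$, and the transition density is bounded below on compact sets. With probability at least $p_0^L$, this event occurs $L=\lceil(\log n)^{2/3}\rceil$ times in a row.

Decompose the subsequent partial sums by \eqref{eq:gordin}. The $h_a$ terms are Gaussian with bounded mean and variance, so they contribute at most $L$ in absolute value for the next $n$ rounds, except with probability $1/n$. By Sparre Andersen's theorem \cite[Section XII.7]{feller}, a random walk with symmetric continuous steps stays positive for $n$ steps with probability $\binom{2n}{n}4^{-n}\geq1/(2\sqrt n)$. Hence, with probability at least $p_n=p_0^L/(4\sqrt n)=n^{-1/2-o(1)}$, all sums $\sum_{t<v\leq t'}\langle c_a,z_v\rangle$ with $t'\leq n$ are nonnegative. If $t\geq T$ and $a=A_{t+1}$, there is then no further switch.

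Starting from the stopping time $T$, wait for a visit to $\mathcal{K}$, then wait for the next switch, and repeat. Each cycle is the last with conditional probability at least $p_n$, and contains $\cO(\log^2n)$ switches. So there are $\cO(p_n^{-1}\log^3n)$ switches after $T$, except with probability $o(n^{-2})$.
\end{proof}

\section{Proof of Theorem \ref{thm:opposite}}\label{app:opposite}

Let $s_t=1$ if $A_t=1$ and $s_t=-1$ otherwise. Since $s_t$ depends only on the past, the variables $s_t\eta_t$ are i.i.d. Gaussian and independent of the state process. We append these to the state in place of $\eta_t$, which keeps the two action vectors opposite. Write $c=c_1$, $h=h_1$ and $\omega=\omega_1$, and set
\[
Y_t\triangleq\langle c,z_t\rangle,\qquad W_t\triangleq Y_1+\dots+Y_t.
\]
Then $X_t=s_tY_t$ and $\beta=1-c^\top Zc/\omega^2$. Subsection \ref{app:poisson} identifies $\beta$ as the slope at infinity of the solution of a Poisson equation. Subsection \ref{app:recursion} uses this solution to derive a recursion for the reward.

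\subsection{The Poisson Equation}\label{app:poisson}

Define $Pf(x,z)\triangleq\E[f(x+Y_1,z_1)\mid z_0=z]$ and $g_0(x,z)\triangleq\sgn(x)\langle c,\Gamma z\rangle$.

\begin{lemma}\label{lem:poisson}
If $\delta$ is small enough, there is a function $f$ such that $Pf-f=g_0$, the function $f+g_0$ is continuously differentiable in $x$, and
\[
\big|f(x,z)-\beta|x|\big|\leq C(1+\|z\|),\qquad\big|\partial_x(f+g_0)(x,z)-\beta\sgn(x)\big|\leq Ce^{\|z\|/2-\delta|x|}.
\]
\end{lemma}

\begin{proof}
Condition on $z_0=z$. For $j\geq1$, $W_j$ is Gaussian with mean $h(z)-h(\Gamma^jz)$ and variance
\[
\Sigma_j=\sum_{i=1}^j\big\|Q^{1/2}(I-\Gamma)^{-\top}(I-\Gamma^i)^\top c\big\|_2^2=j\omega^2+w+\cO(r^j)
\]
for some constant $w$. Also $\Sigma_j\geq\Sigma_1>0$, and
\[
2\,\mathrm{Cov}(W_j,Y_{j+1})=\Sigma_{j+1}-\Sigma_j-\mathrm{Var}(Y_{j+1})=\beta\omega^2+\cO(r^j).
\]
Let $\varphi_\Sigma$ be the $\mathcal{N}(0,\Sigma)$ density. The function $g_j\triangleq P^jg_0$ equals $\E[\sgn(x+W_j)Y_{j+1}]$, so Gaussian integration by parts gives
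\[
g_j(x,z)=\langle c,\Gamma^{j+1}z\rangle\,\E\sgn(x+W_j)+2\,\mathrm{Cov}(W_j,Y_{j+1})\,\varphi_{\Sigma_j}\big(x+h(z)-h(\Gamma^jz)\big).
\]
Choose $L\geq1$ with $w'\triangleq L\omega^2+w\geq1$. Put $q_j(x,z)=\beta\omega^2\varphi_{j\omega^2+w}(x+h(z))$ for $j\geq L$, and $q_j=0$ for $j<L$. By \eqref{eq:gordin}, one step of $P$ adds an independent $\mathcal{N}(0,\omega^2)$ variable to $x+h(z)$. Hence $Pq_j=q_{j+1}$ for $j\geq L$.

For $1/C\leq\Sigma\leq Cj$, the function $\varphi_\Sigma(y)$ and its derivatives of order at most two in $(y,\Sigma)$ are bounded by $Ce^{-y^2/(Cj)}\leq Ce^{C\delta^2j-\delta|y|}$. The mean value theorem therefore gives, for $j\geq1$ and with constants independent of $\delta$,
\[
|g_j-q_j|\leq Cr^j(1+\|z\|),\qquad|\partial_x(g_j-q_j)|\leq Cr^je^{C\delta^2j}(1+\|z\|)e^{C\delta\|z\|-\delta|x|}.
\]
For small $\delta$ both bounds are summable in $j$. Thus $F\triangleq\sum_{j\geq0}(g_j-q_j)$ satisfies
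\[
PF-F=q_L-g_0,\qquad|F|\leq C(1+\|z\|),\qquad|\partial_x(F-g_0)|\leq Ce^{\|z\|/2-\delta|x|}.
\]

It remains to solve the equation with right side $q_L$. Let $\chi$ be the even function with Fourier transform
\[
\hat\chi(\lambda)=\frac{\beta\omega^2\lambda^2e^{-w'\lambda^2/2}}{1-e^{-\omega^2\lambda^2/2}}.
\]
This transform is analytic near the strip $|\mathrm{Im}\,\lambda|\leq1/\omega$ and has Gaussian decay there. Shifting the contour gives $|\chi(x)|\leq Ce^{-|x|/\omega}$, and $\int\chi=\hat\chi(0)=2\beta$. So $\psi(x)\triangleq\frac12\int|x-y|\chi(y)\,dy$ satisfies
\[
\psi''=\chi,\qquad\psi(x)=\beta|x|+\cO(e^{-|x|/\omega}),\qquad\psi'(x)=\beta\sgn(x)+\cO(e^{-|x|/\omega}).
\]
The function $\psi*\varphi_{\omega^2}-\psi-\beta\omega^2\varphi_{w'}$ vanishes at infinity, and its second derivative has Fourier transform zero. It is therefore zero. Consequently $f(x,z)\triangleq\psi(x+h(z))-F(x,z)$ solves $Pf-f=g_0$. The stated bounds follow because $|\psi'(x+h(z))-\beta\sgn(x)|\leq Ce^{\delta|h(z)|-\delta|x|}$ when $\delta\leq1/\omega$.
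\end{proof}

\subsection{The Recursion for the Reward}\label{app:recursion}

\begin{proof}[Proof of Theorem \ref{thm:opposite}]
Fix $\delta$ small enough for Lemmas \ref{lem:switch} and \ref{lem:poisson}. Take $\ell=\sqrt b$ and $t_0=2\lceil\ell\rceil$, and add the condition $\max_{t\leq t_0}|Y_t|\leq b^{1/8}$ to the good event. Its probability tends to one, and we work on it. Define
\[
\kappa_t\triangleq\frac{|N_1(t)-N_2(t)|}{t},\qquad\nu_t\triangleq\frac{S_t}{t}+\frac{b}{\sqrt{2t}}.
\]
Up to round $t_0$, unequal counts give bonuses that differ by at least $b^{1/4}/3$, so the less used action is always chosen. Hence $\kappa_{t_0}=0$ and $x_{t_0}=|W_{t_0}|\leq C\ell\sqrt{t_0}$. We also note that at any switch,
\begin{equation}\label{eq:rescale}
x_t=\frac{N_{A_{t+1}}(t)}{N_{A_t}(t)}\,y_t^-.
\end{equation}

By \eqref{eq:crude} there is a constant $\theta_1>0$ such that $\nu_t\geq b/(2\sqrt t)$ for $t\leq\theta_1b^2$. Let $\theta_0\in(0,1/4)$ be a constant to be fixed in Step 3. Let $T$ be the first round with $\nu_T<\theta_0b/\sqrt T$, or $T=n$ if there is none. Since $|X_t|\leq C\ell\sqrt t$,
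\begin{equation}\label{eq:nulow}
\nu_t\geq\frac{\theta_0b}{2\sqrt t}\qquad(t\leq T).
\end{equation}

\textit{Step 1: the counts stay balanced.} We claim that for $t_0<t\leq T$, with constants that may depend on $\theta_0$,
\begin{equation}\label{eq:static}
x_t+|y_t|\leq C\ell\sqrt t,\qquad\kappa_t\nu_t\leq\frac{C\ell}{\sqrt t},\qquad|\mu_t-\nu_t|\leq\frac{C\ell}{\sqrt t}.
\end{equation}
By \eqref{eq:nulow}, these bounds imply $0<\mu_t\leq2\nu_t$ and $\kappa_t\leq b^{-1/4}$. We argue by induction, using only these consequences for earlier rounds, so the constants do not grow.

The hypothesis gives $\kappa_v\leq2b^{-1/4}$ for $t_0<v\leq t$. For these $v$, \eqref{eq:crude} then gives
\begin{equation}\label{eq:mubound}
|\mu_v|\leq C(1+b/\sqrt v)\leq C\ell\sqrt v.
\end{equation}
Let $u$ be the last switch in $(t_0,t)$, or $u=t_0$ if there is none. In the first case \eqref{eq:rescale} gives $x_u\leq2(|X_u|+|\mu_u|)$, so in both cases $x_u\leq C\ell\sqrt t$. The drift is positive on $(u,t)$, so $x_{t-1}\leq x_u+|W_{t-1}-W_u|\leq C\ell\sqrt t$. Lemma \ref{lem:path}(b) and $x_t\leq2|y_t|$ now give the first bound in \eqref{eq:static}.

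Write $N_a=N_a(t)$. The quantity $N_aU_a(t)$ equals $N_am_t+y_t$ for $a=A_t$, and $N_am_t$ for the other action. The reward sum of action $1$ minus that of action $2$ is $W_t$. Adding and subtracting the two equations gives
\[
tm_t=S_t+b\big(\sqrt{N_1}+\sqrt{N_2}\big)-y_t,\qquad W_t-s_ty_t=(N_1-N_2)\left(m_t-\frac{b}{\sqrt{N_1}+\sqrt{N_2}}\right).
\]
By the first identity and $b/t\leq\ell$, both $\mu_t$ and the last factor of the second identity equal $\nu_t+\cO((b\kappa_t+\ell)/\sqrt t)$. By \eqref{eq:nulow} that factor is at least $\nu_t/2$. The second identity then gives the second bound in \eqref{eq:static}. Hence $b\kappa_t\leq C\ell$, which gives the third.

\textit{Step 2: the learner earns the fraction $\beta$ of the drift.} We claim that there are constants $\varepsilon_0>0$ and $C_3$, independent of $\theta_0$ and with $C_3\varepsilon_0\leq1$, for which the following holds. If $t_0\leq u<t\leq T$ and $\mu_v+\kappa_v\leq\varepsilon\leq\varepsilon_0$ on $(u,t]$, then
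\begin{equation}\label{eq:fraction}
|S_{u,t}-\beta\Lambda_{u,t}|\leq C_3\varepsilon\Lambda_{u,t}+C\ell\sqrt t.
\end{equation}

Let $D_v=s_{v+1}x_v$ and $f_v=f(D_v,z_v)$. Consider a round in the predictable event $\{0<\mu_v\leq1,\ \kappa_v\leq1/2\}$. We have $\E_{v-1}X_v=g_0(D_{v-1},z_{v-1})$ and $D_{v-1}+Y_v=s_v(y_v+\mu_v)$. Lemma \ref{lem:poisson} therefore gives
\[
\E_{v-1}[X_v-f_v+f_{v-1}]=\E_{v-1}\big[f(s_v(y_v+\mu_v),z_v)-f(D_v,z_v)\big].
\]
We split the difference on the right at the point $s_vy_v$. For $x\geq y_v$ we have $s_v\partial_x(f+g_0)(s_vx,z_v)=\beta+\cO(V_v')$, because $V_v'\geq1$ when $x\leq0$. Integrating, and accounting for the jump of $g_0$ at zero,
\[
f(s_v(y_v+\mu_v),z_v)-f(s_vy_v,z_v)=\beta\mu_v+\cO\big(\mu_vV_v'+\|z_v\|\one\{-\mu_v\leq y_v\leq0\}\big).
\]
Next, $D_v=s_vy_v$ unless $v$ is a switch. At a switch, \eqref{eq:rescale} shows that these points have the same sign and differ by at most $C\kappa_vy_v^-\leq C\kappa_v(1+\|z_v\|)$. So the values of $f$ differ by at most $C\kappa_ve^{\|z_v\|}\leq C\kappa_vV_v'$. By \eqref{eq:onestep},
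\[
\big|\E_{v-1}[X_v-f_v+f_{v-1}]-\beta\mu_v\big|\leq C(\mu_v+\kappa_v)V_{v-1}.
\]
On these rounds $|X_v-f_v+f_{v-1}|\leq C(1+\|z_{v-1}\|+\|z_v\|)$, so Lemma \ref{lem:mart} applies. Also $|f_u|+|f_t|\leq C\ell\sqrt t$ by \eqref{eq:static}. Summing, and then using \eqref{eq:switch} and Lemma \ref{lem:path}(c),
\[
|S_{u,t}-\beta\Lambda_{u,t}|\leq C\varepsilon\sum_{v=u}^{t-1}V_v+C\ell\sqrt t\leq C\varepsilon(\Lambda_{u,t}-S_{u,t})+C\ell\sqrt t.
\]
The constants multiplying $\varepsilon$ do not involve $\theta_0$. Since $\Lambda_{u,t}-S_{u,t}\leq(1-\beta)\Lambda_{u,t}+|S_{u,t}-\beta\Lambda_{u,t}|$, a small $\varepsilon_0$ gives \eqref{eq:fraction}.

\textit{Step 3: the estimates hold up to the horizon.} Choose $\theta_0$ so that $3\theta_0/\sqrt{\theta_1}\leq\varepsilon_0/2$ and $(6|\beta|+8)\theta_0\leq1/\sqrt2$. Suppose that $\nu_T<\theta_0b/\sqrt T$, and let $u<T$ be the last round with $\nu_u\geq2\theta_0b/\sqrt u$. Every $v\in(u,T]$ exceeds $\theta_1b^2$ and has $0<\mu_v\leq3\theta_0b/\sqrt v\leq\varepsilon_0/2$. So \eqref{eq:fraction} gives
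\[
S_{u,T}\geq-6(|\beta|+1)\theta_0b\big(\sqrt T-\sqrt u\big)-C\ell\sqrt T.
\]
It follows that
\[
T\nu_T=u\nu_u+S_{u,T}+\frac{b}{\sqrt2}\big(\sqrt T-\sqrt u\big)\geq2\theta_0b\sqrt T-C\ell\sqrt T.
\]
This is a contradiction because $\ell=o(b)$. Hence $T=n$. In particular $\kappa_n\leq b^{-1/4}$, so $N_1(n)/n\to1/2$.

\textit{Step 4: the drift decays polynomially.} Put $n_0=\lceil b^2\rceil$ and $H_t=\sum_{v=n_0+1}^t\nu_v$, so that $\Lambda_{n_0,t}=H_t+\cO(\ell\sqrt t)$. After $n_0$ the drift is bounded, by \eqref{eq:mubound}. Lemmas \ref{lem:switch} and \ref{lem:path}(c) give $S_{n_0,t}\leq C(\Lambda_{n_0,t}-S_{n_0,t})+C\ell\sqrt t$. Since $|S_{n_0}|\leq Cb^2$, there is a constant $\gamma\in(1/2,1)$ with
\[
t(H_t-H_{t-1})=t\nu_t\leq\gamma H_t+Cb\sqrt t.
\]
Iterating gives $H_t\leq C\sum_{v=n_0+1}^t(t/v)^\gamma b/\sqrt v\leq Cn_0(t/n_0)^\gamma$. Hence
\begin{equation}\label{eq:decay}
\nu_t\leq C(n_0/t)^{1-\gamma}\qquad(t>n_0).
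\end{equation}

\textit{Step 5: solving the recursion.} By \eqref{eq:decay}, Step 2 applies after a constant multiple of $n_0$. Divide that range into blocks $(u,u']$ with $u'=\lceil(1+\theta)u\rceil$, truncating the last block at $t$. On one block let $M=\max_{u\leq v\leq u'}v\nu_v$. By \eqref{eq:nulow} and \eqref{eq:fraction}, $|v\nu_v-u\nu_u|\leq(C\theta+o(1))M$. For a small constant $\theta$, the values of $\nu_v$ on a block therefore differ by at most a factor $2$.

It now follows from \eqref{eq:static} that $\Lambda_{u,u'}\max_{u<v\leq u'}\kappa_v\leq C\ell\sqrt u$. Summing \eqref{eq:fraction} over the blocks, and using \eqref{eq:crude} for the earlier rounds,
\[
|S_t-\beta H_t|\leq C\Big(n_0+\ell\sqrt t+\sum_{v=n_0+1}^t(n_0/v)^{1-\gamma}\nu_v\Big).
\]
Split the sum at $v=n_0(t/n_0)^{1/4}$, and use $\nu_v\leq C$ on the first part. With $\varepsilon_t\triangleq(n_0/t)^{(1-\gamma)/4}$, we obtain
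\begin{equation}\label{eq:final}
S_t=\beta H_t+\cO\big(\varepsilon_t(H_t+b\sqrt t)+\ell\sqrt t\big).
\end{equation}
Thus $t(H_t-H_{t-1})=\beta_tH_t+B_t$, where
\[
\beta_t=\beta+\cO(\varepsilon_t),\qquad B_t=b\sqrt{t/2}\,\big(1+\cO(\varepsilon_t+b^{-1/2})\big).
\]
Let $n_1$ be a constant multiple of $n_0$ beyond which $B_t\geq b\sqrt t/2$. Then
\[
H_n=\Pi_{n_1+1}H_{n_1}+\sum_{t=n_1+1}^n\frac{\Pi_tB_t}{t},\qquad\Pi_t\triangleq\prod_{v=t}^n\Big(1-\frac{\beta_v}{v}\Big)^{-1}=\Big(\frac nt\Big)^\beta e^{\cO(\varepsilon_t)}.
\]
The first term lies between $0$ and $Cb^{2-2\beta}n^\beta$. Each summand is comparable to $2^{-1/2}bn^\beta t^{-\beta-1/2}$, with ratio $1+\cO(\varepsilon_t+b^{-1/2})$. Therefore
\[
H_n\sim\frac{b\sqrt{2n}}{1-2\beta}\ \text{ if }\beta<\tfrac12,\qquad H_n\sim b\sqrt{n/2}\,\log n\ \text{ if }\beta=\tfrac12,\qquad H_n\asymp b^{2-2\beta}n^\beta\ \text{ if }\beta>\tfrac12.
\]
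In each case \eqref{eq:final} gives $S_n=(\beta+o(1))H_n$. Substituting $\beta=1-1/\tau$ and $b^2=\alpha\log n$ proves the theorem.
\end{proof}

\section{Proofs of Theorems \ref{thm:independent} and \ref{thm:pseudo}}\label{app:independent}

Both theorems follow from one lemma. Its proof is the same with or without the extra action of Theorem \ref{thm:pseudo}. The index $a$ ranges over the $k$ autoregressive actions only.

\begin{lemma}\label{lem:level}
For every $\epsilon>0$, with probability tending to one, every action chosen after the initial rounds has index at least $\lambda_*\triangleq n^{-1/\tau_*-\epsilon/3}$ when it is chosen.
\end{lemma}

\begin{proof}
Take $\ell=\sqrt b$ and a small $\theta>0$. The constants below do not depend on $\theta$.

\textit{Step 1: rewards and waiting times.} Fix $a$ and let $X_{(i)}$ be the reward of its $i$th play. Let $w_i$ be the number of rounds strictly between its plays $i$ and $i+1$, with $w_i=\infty$ for its last play. Define
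\[
\iota_1=X_{(1)},\qquad\iota_{i+1}=X_{(i+1)}-\rho^{w_i+1}X_{(i)}.
\]
The actions are independent. So, given the learner's observations before play $i$, the variable $\iota_i$ is centered Gaussian with variance in $[1,(1-\rho^2)^{-1}]$. Apply Lemma \ref{lem:mart} to martingales indexed by $i$ and stopped at the last play. With probability tending to one, for all $a$ and all $N\leq N_a(n)$,
\[
\Big|\sum_{i\leq N}\iota_i\Big|\leq\ell\sqrt N,\qquad\sum_{i\leq N}|\iota_i|\leq CN+\ell\sqrt N,\qquad\#\{i\leq N:|X_{(i)}|\leq\theta^2\}\leq\theta^2N+\ell\sqrt N.
\]
Consequently $|X_{(N)}|\leq C\ell\sqrt N$ and $\sum_{i\leq N}|X_{(i)}|\leq C(N+\ell\sqrt N)$. Summing the definition of $\iota_i$ gives
\[
(1-\rho)\sum_{i\leq N}X_{(i)}=\sum_{i\leq N}\iota_i-\sum_{i<N}(\rho-\rho^{w_i+1})X_{(i)}-\rho X_{(N)}.
\]
With the bounded function $g(w)\triangleq\rho(1-\rho^w)/(1-\rho)$, this reads
\begin{equation}\label{eq:wait}
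\sum_{i\leq N}X_{(i)}=-\sum_{i\leq N}g(w_i)X_{(i)}+\cO(\ell\sqrt N).
\end{equation}

\textit{Step 2: the actions wait for one another.} For a level $\lambda\in(0,1)$, let $n_a(\lambda)$ be the first play of action $a$ after which its index is below $\lambda$. Call $\lambda$ \textit{cleared} if all $k$ of these plays occur before round $n$. In that case let $t(\lambda)$ be the round of the last of them, and let $w_a(\lambda)$ be the waiting time following play $n_a(\lambda)$.

An action whose index is below $\lambda$ cannot be chosen again until after $t(\lambda)$. Splitting each wait at $t(\lambda)$ gives $w_a(\lambda)=i_a+j_a$. Here the $i_a$ are distinct nonnegative integers, and so are the finite $j_a$, since each round has only one action. By the Cauchy--Schwarz inequality, $\sum_a\rho^{i_a+j_a}\leq\sum_{j<k}\rho^{2j}$. Hence
\begin{equation}\label{eq:queue}
\frac1k\sum_a\big(1+g(w_a(\lambda))\big)\geq\tau_*.
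\end{equation}

\textit{Step 3: lowering the level.} Let $\lambda\leq\theta^3$ and suppose that $\lambda'=(1-\theta)\lambda$ is cleared. Fix $a$, put $N=n_a(\lambda)$ and $N'=n_a(\lambda')$, and let $\bar g_a$ be the average of $g(w_a(\cdot))$ over $[\lambda',\lambda]$. Let $U_{(i)}$ be the index of $a$ after play $i$.

If $n_a(l)=i$ for a level $l$, then $iU_{(i)}\geq(i-1)l+X_{(i)}$, so
\begin{equation}\label{eq:cross}
0<i(l-U_{(i)})\leq l-X_{(i)}.
\end{equation}
For $N\leq i\leq N'$, the levels $l\in[\lambda',\lambda]$ with $n_a(l)=i$ therefore have total length at most $(\lambda-X_{(i)})^+/N$.

Suppose that $N<i\leq N'$ and $g(w_i)>0$. Then play $i$ is a switch. Just before play $N+1$, all indices were below $\lambda$. By Lemma \ref{lem:path}(a) and (b), it follows that $X_{(i)}\leq\lambda$. Since $\lambda\leq\theta^3$, this implies
\[
0\leq\lambda-X_{(i)}\leq-(1+\theta)X_{(i)}+2\lambda\one\{|X_{(i)}|\leq\theta^2\}.
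\]
Multiply by $g(w_i)$, sum over $i$ and use \eqref{eq:wait}. The remaining play $i=N$ contributes $\cO(\ell\sqrt{N'})$. We obtain
\[
\theta\lambda\bar g_aN\leq(1+\theta)\sum_{N<i\leq N'}X_{(i)}+C\theta^2\lambda N'+C\ell\sqrt{N'}.
\]
By \eqref{eq:cross}, the sum on the right equals $\lambda'N'-\lambda N-b(\sqrt{N'}-\sqrt N)+\cO(\ell\sqrt{N'})$. If
\begin{equation}\label{eq:large}
\lambda\sqrt{n_a(\lambda)}\geq b^{3/4},
\end{equation}
then $\ell\sqrt{N'}\leq\theta^2\lambda N'$ for large $n$, and we conclude that
\begin{equation}\label{eq:growth}
(1-\theta+C\theta^2)\lambda N'\geq(1+\theta\bar g_a)\lambda N+b\big(\sqrt{N'}-\sqrt N\big).
\end{equation}

\textit{Step 4: iteration.} Let $\lambda_j=\theta^3(1-\theta)^j$. Since $U_{(i)}\geq(b-C\ell)/\sqrt i-C$, we have $n_a(\lambda_0)\geq b^2/C$, so \eqref{eq:large} holds at $\lambda_0$. For small $\theta$, inequality \eqref{eq:growth} implies $\lambda(N'-N)>b(\sqrt{N'}-\sqrt N)$, and hence $2\lambda\sqrt{N'}>b$. So \eqref{eq:large} passes from each level to the next cleared one.

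Dropping the last term of \eqref{eq:growth} gives $\log(N'/N)\geq\theta(1+\bar g_a)-C\theta^2$. Average this over $a$, apply \eqref{eq:queue}, and sum over the levels. If $\lambda_j$ is cleared, we get
\[
\log n\geq\frac1k\sum_a\log n_a(\lambda_j)\geq j\theta(\tau_*-C\theta).
\]
The first $j$ that violates this inequality has $\lambda_j\geq\theta^3(1-\theta)\,n^{-1/\tau_*-C\theta}$. For small $\theta$ and large $n$, this is at least $\lambda_*$. That level is not cleared, so some index is at least $\lambda_*$ at every decision.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:independent}]
We may assume $\epsilon<1/2-1/\tau_*$. By Lemma \ref{lem:level}, inequality \eqref{eq:last} holds at $t=n$ with $\lambda_*$ in place of $m_t$. Summing over the actions gives
\[
S_n\geq(n-k)\lambda_*-Cb\sqrt n\geq n^{1-1/\tau_*-\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pseudo}]
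By Lemma \ref{lem:mart}, with probability tending to one, the index of the extra action after $N$ plays is at most $\Delta+2b/\sqrt N$ for every $N$. Since $\Delta\leq\lambda_*/2$, this is below $\lambda_*$ once $N>(4b/\lambda_*)^2$. By Lemma \ref{lem:level}, the action is chosen at most $1+(4b/\lambda_*)^2\leq n^{2/\tau_*+\epsilon}$ times.
\end{proof}

\end{document}
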